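# MINIMAX RATES FOR POOLING SOURCES WHOSE RELIABILITY SHIFTS EVERY ROUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online learner receives many source snapshots over time and could pool them if it knew which ones match the target. We determine what pooling can achieve without this knowledge. Each round brings $m$ fresh, independent snapshots of $n$ records. At most $f<m$ of them depart from the target law, and both their identities and their laws may change arbitrarily between rounds. The target is an $s$-sparse logistic model of bounded norm with uniform covariates on $\{-1,1\}^d$. For fixed $m$, we find the minimax excess log loss up to constants for all sample sizes. With $D=s\log(ed/s)$, the rate after $t$ rounds contains two slowly decaying terms: $(D/t)^{1/(f+1)}/n$ for locating a short list of candidates and, when $m>2f$, $t^{-1/(2f+1)}/n$ for choosing among them without target labels. The lower bound persists when every source is itself a sparse logistic model, provided $f=1$ or $t$ exceeds a stated polynomial in $d$. In a two-source example, the optimal cumulative excess loss is of order $T^{1/4}$. It is $O(\log T)$ with known reliability, and at least of order $T^{1/2}$ for any weighting of current-snapshot predictors of the kind used by AMTL.

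## 1 INTRODUCTION

Multi-source transfer gains most when several informative datasets can be combined (Li et al., 2022; Tian & Feng, 2023). Not knowing which datasets are informative has a cost even when the sources never change (Hanneke & Kpotufe, 2022; Chakraborty & Maity, 2026). Anonymous (2027) considers sources that do change. That paper's method, AMTL, fits one predictor to each current snapshot and tracks a path through these predictors. Once a snapshot is replaced, its records enter no further fit. The source sample size in its estimation bound is therefore that of one snapshot, however long the stream has run.

A path of reliable sources carries much more information than this. Suppose that two hospitals send new records every month, and that each month at least one of them matches the target. After $t$ months the learner holds at least $t$ reliable snapshots. However, a slightly shifted snapshot cannot be recognized on its own, and the reliable hospital may change every month. How much of the accumulated data can be used?

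Existing robust methods constrain the overall fraction of unreliable data. With a constant fraction of arbitrary batches of size $n$, the squared error has a floor of order $1/n$, whatever the number of batches (Qiao & Valiant, 2018). If a constant minority of Gaussian observations have shifted means, the optimal squared error decays only as the inverse logarithm of their number (Kotekal & Gao, 2024; see also Diakonikolas et al., 2025). Work on switching Byzantine workers limits how often their identities change (Dorfman et al., 2024).

We show that a budget on unreliable sources *in each round* gives polynomial rates, with no limit on switching, and we find the optimal exponents. To our knowledge, these rates have not been determined before. The results, all for the model of Section 2 and fixed $m$, are as follows.

- A lower bound with exponents $1/(f+1)$ and $1/(2f+1)$. The second holds with sparse logistic sources for all sample sizes. The first, with its full dimension dependence, does so when $f=1$ or $t$ is polynomially large in $d$.
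- A matching upper bound for arbitrary unreliable snapshots, with no logarithmic loss.
- Bounds on cumulative loss that separate the optimal learner polynomially from both an oracle and AMTL.

Several tools come from earlier work. Products that vanish when one unknown factor is valid appear in subspace clustering (Vidal et al., 2005) and in estimation with invalid instruments (Sun et al., 2023). Resolving a list with trusted data is due to Charikar et al. (2017). We bound outliers through characteristic functions, as Kotekal & Gao (2024) do. Moment matching is standard for finite mixtures, where $f+1$ components also give the squared-error exponent $1/(2f+1)$ (Heinrich & Kahn, 2018; Wu & Yang, 2020). Here there may be $ft$ distinct unreliable laws, and the matching must respect the budget in every round.

## 2 PROBLEM FORMULATION

Under $P_\theta$, the covariate $X$ is uniform on $\{-1,1\}^d$ and
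$$\Pr(Y=1\mid X=x)=p_\theta(x):=(1+e^{-x^\top\theta})^{-1}.$$
The target parameter lies in $\Theta=\{\theta:\|\theta\|_0\le s,\ \|\theta\|_2\le1\}$, where $1\le s\le d$. The excess log loss of a predictor $p$ is
$$\mathcal E_\theta(p)=\mathbb E_X\,\mathrm{KL}\big(\mathrm{Ber}(p_\theta(X))\,\|\,\mathrm{Ber}(p(X))\big).$$

Fix $1\le f<m$. In round $r$, source $j$ supplies a snapshot $Z_{j,r}$ of $n$ labeled records with joint law $Q_{j,r}$. The laws are fixed in advance. Snapshots are independent of one another and of the target data. We consider two classes of environments.

1. *General sources* ($\mathfrak E$). In each round, at most $f$ of the laws $Q_{1,r},\dots,Q_{m,r}$ differ from $P_\theta^n$. Those laws are arbitrary.
2. *Logistic sources* ($\mathfrak E_{\rm log}\subset\mathfrak E$). In addition, every $Q_{j,r}$ equals $P_{\theta_{j,r}}^n$ for some $\theta_{j,r}$ with $\|\theta_{j,r}\|_2\le1$ and $\|\theta_{j,r}\|_0\le\max\{s,2f+1\}$.

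A source is *reliable* in round $r$ if $Q_{j,r}=P_\theta^n$. The case $f=m-1$ says exactly that some path through the sources is reliable throughout.

Let $R^*(t,N)$ be the minimax value of $\mathbb E\,\mathcal E_\theta(p)$ over $\mathfrak E$, where $p$ may use $t$ rounds of snapshots and $N$ i.i.d. target records. Define $R^*_{\rm log}(t,N)$ likewise over $\mathfrak E_{\rm log}$. Throughout,
$$q=f+1,\qquad D=s\log(ed/s),\qquad 1/0=\infty.$$
Positive constants $c,C$, with or without subscripts, depend only on $m$.

## 3 THE PRODUCT-TEST METHOD

Section 3.1 constructs confidence sets from the sources. Section 3.2 turns them into a predictor.

### 3.1 Product Tests

For a record $(X,Y)$, put $W=(2Y-1)X$ and $\mu(\theta)=\mathbb E_\theta W$. Let $S(Z)=n^{-1/2}\sum_{i=1}^nW_i$ for a snapshot $Z$. For a unit vector $u$ and a small constant $\lambda$, define
$$h_u(Z)=\exp\{\mathrm i\lambda u^\top S(Z)\},\qquad \alpha_u(\theta)=\mathbb E_{Z\sim P_\theta^n}h_u(Z).$$
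Given a set $I$ of rounds, we use the statistics
$$\Gamma_u(\theta)=\frac1{|I|}\sum_{r\in I}\ \min_{|A|=m-f}\ \max_{j\in A}\big[u^\top\{S(Z_{j,r})-\sqrt n\,\mu(\theta)\}\big]^2,\tag{1}$$
$$F_{u,A}(\theta)=\frac1{|I|}\sum_{r\in I}\ \prod_{j\in A}\{h_u(Z_{j,r})-\alpha_u(\theta)\},\qquad |A|\ge q,\tag{2}$$
where $A\subseteq\{1,\dots,m\}$. Statistic (1) gives a coarse location. Each product in (2) contains a reliable source, so at the true parameter it has mean zero. The learner never needs to identify that source.

For a finite set $\mathcal V$ of unit vectors and $y>0$, put $x=y/|I|$ and
$$V(I,\mathcal V,y)=\big\{\theta\in\Theta:\ \Gamma_u(\theta)\le C_1(1+x),\ |F_{u,A}(\theta)|\le C_1\sqrt x\ \text{ for all }u\in\mathcal V,\ |A|\ge q\big\}.\tag{3}$$
The constants $C_1$ and $\lambda$ are fixed in Appendix A.4.

### 3.2 Lists and Aggregation

When $|A|=q$, statistic (2) is a polynomial of degree $q$ in $\alpha_u(\theta)$ with leading coefficient $\pm1$. It is small only near its $q$ roots. Applied over a net $\mathcal U$ of sparse directions (Lemma 1), this confines (3) to at most $q^2$ small balls (Lemma 3).

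**Algorithm 1** Prediction from $t$ rounds of snapshots and $N$ target records

1. For each $k\ge1$, form $V_k=V(\{1,\dots,t\},\mathcal U,k+\log|\mathcal U|)$.
2. Let $L_k$ be the centers of the cover of $V_k$ in Lemma 3(a), or $\{0\}$ if $V_k$ is empty.
3. Define a prior $\pi$ by dividing mass $2^{-k}$ equally over each $L_k$.
4. Let $p^{(i)}$ be the Bayes predictor under $\pi$ after $i$ target records.
5. Output $(N+1)^{-1}\sum_{i=0}^Np^{(i)}$.

The last two steps are the progressive mixture rule (Yang & Barron, 1999). When $m>2f$, the sources alone can also choose among the balls, but this requires products of degree $2f+1$.

**Example 1.** Take $m=3$, $f=1$ and $d=1$. Under target parameter $0$, let the source parameters in each round be a random permutation of $(3\rho/2,0,0)$. Under target parameter $\rho$, use a random permutation of $(-\rho/2,\rho,\rho)$. Both environments have a reliable majority in every round. In both, each source parameter has mean $\rho/2$ and second moment $3\rho^2/4$, and products of distinct pairs have mean zero. The first difference is at degree three. By Lemma 5, distinguishing them takes at least order $(n\rho^2)^{-3}$ rounds when $n\rho^2$ is small. With known reliability, order $(n\rho^2)^{-1}$ rounds suffice.

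## 4 THEORY

### 4.1 Minimax Risk

Define
$$\varepsilon_t=\frac{D}{nt}+\frac1n\Big(\frac Dt\Big)^{1/(f+1)},\qquad
\omega_t=\begin{cases}n^{-1}t^{-1/(2f+1)},&m>2f,\\ \infty,&m\le2f,\end{cases}$$
$$r(t,N)=\min\Big\{1,\ \frac DN,\ \varepsilon_t+\min\Big(\frac1N,\omega_t\Big)\Big\}.$$

**Theorem 1** (Lower bound)**.** *Let $n,t\ge1$ and $N\ge0$.*

*(a) $R^*(t,N)\ge c\,r(t,N)$.*

*(b) If $f=1$ or $t\ge D(d^2/s)^{2f+2}$, then $R^*_{\rm log}(t,N)\ge c\,r(t,N)$. Without either condition, this bound holds with the second term of $\varepsilon_t$ deleted.*

**Theorem 2** (Matching upper bound)**.** *For all $n,t\ge1$ and $N\ge0$, we have $R^*(t,N)\le C\,r(t,N)$. Algorithm 1 has expected excess loss at most $C\{\varepsilon_t+1/(N+1)\}$ on $\mathfrak E$.*

An oracle that knows the reliable sources attains $C\min\{1,D/(N+nt)\}$. For $t\ge D$, ignorance of reliability replaces the factor $D/t$ by its $(f+1)$-th root, unless the target data alone already do better. The exponent depends on the number $f$ of unreliable sources, and adding any fixed number of reliable sources leaves it unchanged. The term $\min(1/N,\omega_t)$ is the cost of choosing among candidates, and it does not depend on the dimension.

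### 4.2 Cumulative Online Loss

Suppose that a batch of $b\ge1$ target records is revealed after each round. The predictor $p_t$ uses the snapshots of rounds $1,\dots,t$ and $b(t-1)$ target records. Let $\mathcal R_T$ be the minimax value of $\sum_{t\le T}\mathbb E\,\mathcal E_\theta(p_t)$ over $\mathfrak E$. This sum is the expectation of the quantity bounded in Corollary 1 of Anonymous (2027).

**Corollary 1** (Cumulative rate)**.** *Suppose $T\ge D\log^2(eD)$ and $n\ge b(T/D)^{f/(f+1)}$. Put $H=D^{1/(f+1)}T^{f/(f+1)}/n$. Then*
$$cH\le\mathcal R_T\le C\Big(H+1+\frac{\log T}{b}\Big).$$
*The lower bound also holds over $\mathfrak E_{\rm log}$ if $f=1$ or $T\ge D(d^2/s)^{2f+2}$. The upper bound is attained by a learner whose cumulative batch-mean log loss exceeds that of AMTL by at most $\log2$ on every data sequence.*

Changing AMTL's weights or transition rates cannot produce this improvement.

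**Proposition 1** (Current-snapshot predictors)**.** *Let $D$ exceed a sufficiently large constant. Suppose each $p_t$ is a convex combination, with arbitrary weights, of $m+1$ predictors computed from the target history and the snapshots of round $t$. Then some environment in which all sources are always reliable satisfies*
$$\sum_{t\le T}\mathbb E\,\mathcal E_\theta(p_t)\ge c\,T\min\Big\{1,\frac D{n+bT}\Big\}.$$

## 5 A WORKED SETTING

Take $b=1$ and $s=d=n=\lceil\sqrt T\rceil$, with $T$ large. Table 1 follows from the oracle bound, Corollary 1 and Proposition 1. The column for $f=1$ includes the two-source case and also holds for logistic sources.

Table 1: Worst-case cumulative excess log loss over $\mathfrak E$.

| Learner | $f=1$ | General $f$ |
|---|---|---|
| Oracle knowing the reliable sources | $O(\log T)$ | $O(\log T)$ |
| Optimal learner | $\Theta(T^{1/4})$ | $\Theta(T^{f/(2f+2)})$ |
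| AMTL, with any tuning | $\Omega(T^{1/2})$ | $\Omega(T^{1/2})$ |

## 6 CONCLUSION

Under a per-round budget, past snapshots reduce risk polynomially even when reliability shifts every round, and the optimal exponents are $1/(f+1)$ and $1/(2f+1)$. The upper bound uses independent sources, a known covariate law and exact agreement of reliable sources with the target. Its procedure is not computationally efficient, and we have not optimized the dependence on $m$. For logistic sources with $f\ge2$, the dimension dependence below the threshold in Theorem 1(b) remains open.

## A TECHNICAL LEMMAS AND PROOFS

### A.1 Regularity of the Model

Let $U$ be the law of a record when $\theta=0$. Under $U$, $W$ is uniform on the cube. The density of $P_\theta$ with respect to $U$ is $1+g_\theta(W)$, where $g_\theta(w)=\tanh(\theta^\top w/2)=2p_\theta(w)-1$. Thus $\mu(\theta)=\mathbb E_U[g_\theta W]$, and this vector vanishes outside the support of $\theta$. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the $L^2$ norm of a function under $U$ or a power of $U$.

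**Lemma 1.** *Let $\|\theta\|,\|\theta'\|\le1$.*

*(i) $c_0\|\theta-\theta'\|\le\|\mu(\theta)-\mu(\theta')\|\le\|g_\theta-g_{\theta'}\|\le\frac12\|\theta-\theta'\|$.*

*(ii) $\mathcal E_\theta(p)\ge\frac12\|2p-1-g_\theta\|^2$ and $\mathcal E_\theta(p_{\theta'})\le\frac18\|\theta-\theta'\|^2$.*

*(iii) For a unit vector $u$ and any number $k$ of i.i.d. records from $P_\theta$, the variable $\xi=k^{-1/2}\sum_iu^\top\{W_i-\mu(\theta)\}$ satisfies $\mathbb Ee^{c_2\xi^2}\le2$.*

*(iv) There is a set $\mathcal U$ of unit vectors with $\log|\mathcal U|\le CD$ such that, for any $\theta_0,\dots,\theta_q\in\Theta$, some $u\in\mathcal U$ satisfies*
$$|u^\top\{\mu(\theta_a)-\mu(\theta_{a'})\}|\ge2c_1\|\theta_a-\theta_{a'}\|\quad\text{for all }a,a'.$$

*Proof.* (i) The last two inequalities are Bessel's inequality and the Lipschitz bound for $\tanh$. For the first, put $v=\theta-\theta'$ and $G=\{|\theta^\top W|\le5,\ |\theta'^\top W|\le5\}$. We have $U(G^c)\le2/25$ and $\mathbb E_U(v^\top W)^4\le3\|v\|^4$. Cauchy–Schwarz then gives $\mathbb E_U[(v^\top W)^2\mathbf 1_G]\ge\|v\|^2/2$. The product $(g_\theta-g_{\theta'})v^\top W$ is nonnegative everywhere and at least $c(v^\top W)^2$ on $G$. Hence $v^\top\{\mu(\theta)-\mu(\theta')\}\ge c_0\|v\|^2$.

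(ii) Use Pinsker's inequality and the bound $1/4$ on the second derivative of $\log(1+e^z)$.

(iii) The density of $P_\theta$ is at most $2$, so $\mathbb E_\theta e^{(u^\top W)^2/4}\le2\sqrt2$. Centering and taking normalized independent sums preserve sub-Gaussianity up to absolute constants.

(iv) The differences $\mu(\theta_a)-\mu(\theta_{a'})$ span a space of dimension at most $q$, supported on at most $(q+1)s$ coordinates. If this space is zero, the claim is trivial by (i). Otherwise, a uniform unit vector $u$ in it satisfies $\Pr(|u^\top v|<\eta\|v\|)\le C\eta$ for each difference $v$. For a small constant $\eta$, some $u$ avoids all these events. Let $\mathcal U$ be an $\eta/2$-net of the unit vectors with at most $(q+1)s$ nonzero entries. The volume bound gives $\log|\mathcal U|\le CD$, and (i) gives the claim. □

### A.2 Tools for the Lower Bounds

There are $2^s\binom ds\ge(2d/s)^s$ vectors in $\{0,\pm1\}^d$ with exactly $s$ nonzero entries. A Hamming ball of radius $s/10$ contains at most $(20ed/s)^{s/10}$ of them. Greedy selection and scaling therefore give, for $0<\rho\le1$, a set
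$$\mathcal P_\rho\subset\Theta\cap\{0,\pm\rho/\sqrt s\}^d$$
of vectors of norm $\rho$, at mutual distance at least $\rho/4$, with $|\mathcal P_\rho|\ge2$ and $\log|\mathcal P_\rho|\ge cD$.

For each candidate $\theta$, we draw the source laws at random, independently across rounds and always within the budget. Write $M_\theta$ for the resulting law of one round of snapshots. The Bayes risk under such a construction is a lower bound on the minimax risk.

**Lemma 4** (Testing)**.** *Let $\mathcal P\subset\Theta$ be a finite set of at least two points, of norm at most $\rho$ and mutual distance at least $\rho/4$. Suppose some law $M_*$ satisfies*
$$t\max_{\theta\in\mathcal P}\mathrm{KL}(M_\theta\|M_*)+N\rho^2/8\le\tfrac14\log|\mathcal P|.$$
*Then the Bayes risk under the uniform prior on $\mathcal P$ is at least $c\rho^2$.*

*Proof.* Since $\mathrm{KL}(P_\theta\|U)\le\rho^2/8$, the left side bounds the mutual information between $\theta$ and the data. By Fano's inequality, decoding with success probability at least $0.9$ requires information at least $0.9\log|\mathcal P|-0.33>\frac14\log|\mathcal P|$. Decode a predictor $p$ to the $g_\theta$ nearest to $2p-1$. By Lemma 1(i)–(ii), every decoding error costs at least $c\rho^2$. □

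Identify laws with their densities relative to powers of $U$. Let $\ell_\theta=\prod_{i\le n}\{1+g_\theta(W_i)\}$ be the density of $P_\theta^n$.

**Lemma 5** (Moment matching)**.** *Let $R\le n^{-1/2}$ and $k\le2m$.*

*(a) Suppose two probability measures $G,G'$ on tuples $(\theta_1,\dots,\theta_m)$ with all $\|\theta_j\|\le R$ have equal moments up to total degree $k$. Then*
$$\Big\|\int\ell_{\theta_1}\otimes\dots\otimes\ell_{\theta_m}\,d(G-G')\Big\|\le C(\sqrt nR)^{k+1}.$$
*The same holds with a single factor.*

*(b) If $\|\theta\|\le n^{-1/2}$, then $\|\ell_\theta-1\|_{L^{2q}}\le C\sqrt n\|\theta\|$.*

*Proof.* (a) Fix a unit vector $v$ and put $K(z,z')=\mathbb E_U[g_{zv}g_{z'v}]$. Then
$$\|\partial_z^j\ell_{zv}\|^2=\partial_z^j\partial_{z'}^j\{1+K(z,z')\}^n\big|_{z'=z}.$$
At $z'=z$ with $|z|\le n^{-1/2}$, we have $0\le K\le1/n$, and the first derivatives of $K$ are at most $n^{-1/2}$ in absolute value. Its derivatives of orders $2,\dots,2k+2$ are bounded by $C$, because the derivatives of $\tanh$ and the moments of $v^\top W$ are bounded.

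The chain rule expresses the right side as a sum over partitions of the $2j$ differentiations. A block of size $i$ contributes at most $n$ times an $i$-th derivative of $K$, hence at most $Cn^{i/2}$. The remaining power of $1+K$ is at most $e$. Thus $\|\partial_z^j\ell_{zv}\|\le Cn^{j/2}$ for $j\le k+1$.

By the product rule, the $(k+1)$-th derivative of $z\mapsto\bigotimes_j\ell_{z\theta_j}$ has norm at most $C(\sqrt nR)^{k+1}$ on $[0,1]$. Its Taylor polynomial of order $k$ about $0$, evaluated at $1$, has degree at most $k$ in $(\theta_1,\dots,\theta_m)$. This polynomial integrates to zero against $G-G'$, leaving only the remainder.

(b) Write $\ell_\theta-1$ as the sum of the martingale differences $d_i=g_\theta(W_i)\prod_{l<i}\{1+g_\theta(W_l)\}$. We have $\mathbb E_U(1+g_\theta)^{2q}\le1+C\|\theta\|^2$ and $\|g_\theta\|_{L^{2q}}\le C\|\theta\|$, so $\|d_i\|_{L^{2q}}\le C\|\theta\|$. The inequalities of Burkholder (1973) and Minkowski give $\|\sum_id_i\|_{L^{2q}}\le C(\sum_i\|d_i\|_{L^{2q}}^2)^{1/2}$. □

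Finally, we need a random set of at most $f$ sources that looks independent on any $f$ positions. Put $w=1/(2m)$ and, for $B\subseteq\{1,\dots,m\}$ with $|B|\le f$, let
$$\beta(B)=w^{|B|}\sum_{i=0}^{f-|B|}\binom{m-|B|}{i}(-w)^i.$$
Successive terms shrink by a factor of at least two, so $\beta(B)\ge w^{|B|}/2$. Write $Q^BP^{B^c}$ for the tensor product with $Q$ in the positions of $B$ and $P$ elsewhere. Expanding the right side below gives
$$\sum_{|B|\le f}\beta(B)\,Q^BP^{B^c}=\sum_{|J|\le f}\{w(Q-P)\}^JP^{J^c}.\tag{4}$$
Taking total masses for probability measures $P,Q$ shows that $\beta$ sums to one.

### A.3 Proof of Theorem 1

Since
$$r(t,N)\le\min\Big\{1,\frac DN,\frac D{nt}\Big\}+\min\Big\{1,\frac DN,\frac{(D/t)^{1/q}}n\Big\}+\min\Big\{1,\frac1N,\omega_t\Big\},\tag{5}$$
it suffices to prove each of the three terms as a lower bound, up to a constant. In each part, let $\rho^2$ be a sufficiently small constant times the term in question, and put $\kappa=\sqrt n\rho$. The first and third constructions lie in $\mathfrak E_{\rm log}$.

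**First term.** Make all sources reliable. Then $\mathrm{KL}(M_\theta\|U^{mn})\le mn\rho^2/8$ on $\mathcal P_\rho$, and Lemma 4 applies.

**Second term.** If $t<D$, the first term is at least as large. So assume $t\ge D$, which makes $\kappa$ small. We will find a snapshot density $\Pi\ge1/2$, not depending on $\theta$, and snapshot densities $Q_\theta$ for $\theta\in\mathcal P_\rho$, such that $\Pi_\theta:=(1-w)\ell_\theta+wQ_\theta$ satisfies
$$\|\Pi-1\|\le C\kappa,\qquad\|\Pi_\theta-\Pi\|\le C\kappa^q.\tag{6}$$

Given these, draw $B\sim\beta$, give the sources in $B$ the law $Q_\theta$, and leave the others reliable. By (4),
$$M_\theta=\Pi_\theta^{\otimes m}-\sum_{|J|\ge q}(\Pi_\theta-\ell_\theta)^J\ell_\theta^{J^c}.$$
By (6) and Lemma 5(b), $\|\Pi_\theta-\ell_\theta\|\le C\kappa$, and $\Pi,\Pi_\theta,\ell_\theta$ have bounded norms. Norms multiply under tensor products, so $\|M_\theta-\Pi^{\otimes m}\|\le C\kappa^q$. Since $\Pi^{\otimes m}\ge2^{-m}$,
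$$\mathrm{KL}(M_\theta\|\Pi^{\otimes m})\le\chi^2(M_\theta\|\Pi^{\otimes m})\le C\kappa^{2q}.$$
Both $t\kappa^{2q}$ and $N\rho^2$ are at most small multiples of $D$, so Lemma 4 applies. It remains to establish (6) in three cases.

*General sources.* Take $\Pi=1$ and $\widetilde Q=1-(2m-1)(\ell_\theta-1)$. This function has integral one, and $(1-w)\ell_\theta+w\widetilde Q=1$. Its negative part is at most $|(2m-1)(\ell_\theta-1)|^q$, which has norm at most $C\kappa^q$ by Lemma 5(b). Let $Q_\theta$ be the normalized positive part. Then $\|Q_\theta-\widetilde Q\|\le C\kappa^q$, proving (6).

*Logistic sources with $f=1$.* Take $\Pi=1$ and $Q_\theta=\ell_{-(2m-1)\theta}$. The measure $(1-w)\delta_\theta+w\delta_{-(2m-1)\theta}$ has mean zero. Comparing it with $\delta_0$ in Lemma 5(a), with $k=1$, gives (6).

*Logistic sources with $t\ge D(d^2/s)^{2q}$.* Put $k=2q-1$, $a=\rho/\sqrt s$ and $R_0=C_3ad$, with $C_3$ chosen below. By Vandermonde inversion, there are signed measures $\sigma_0,\dots,\sigma_k$ on $\{0,R_0,\dots,kR_0\}$ with
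$$\int z^j\,d\sigma_i=\mathbf 1\{i=j\},\qquad0\le i,j\le k.$$
Here $\sigma_0=\delta_0$, and $\sigma_i$ has total variation at most $CR_0^{-i}$.

For a multi-index $\gamma$ with $1\le|\gamma|\le k$, let $\sigma_\gamma=\bigotimes_{l\le d}\sigma_{\gamma_l}$. This measure has total variation at most $CR_0^{-|\gamma|}$. It is supported on $k$-sparse vectors of norm at most $R:=k^{3/2}R_0$. Define
$$\tau_\theta=\sum_\gamma\theta^\gamma\sigma_\gamma,\qquad\bar\tau=\sum_\gamma a^{|\gamma|}|\sigma_\gamma|.$$
Then $\tau_\theta$ has the same moments as $\delta_\theta-\delta_0$ in degrees $0,\dots,k$. Also $|\tau_\theta|\le\bar\tau$ for every $\theta\in\mathcal P_\rho$. The mass of $\bar\tau$ is at most $C\sum_{j=1}^k(ad/R_0)^j$, which is at most $w/2$ for large $C_3$.

Let $\nu$ be the symmetric probability measure formed by adding $\bar\tau/w$ to its reflection and placing the remaining mass at $0$. Then $\nu_\theta=\nu-(1-w)\tau_\theta/w$ is a probability measure. Moreover, $(1-w)\delta_\theta+w\nu_\theta$ and $(1-w)\delta_0+w\nu$ have equal moments up to degree $k$. Set
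$$Q_\theta=\int\ell_v\,d\nu_\theta(v),\qquad\Pi=1-w+w\int\ell_v\,d\nu(v).$$
The condition on $t$ makes $\kappa$ at most a small multiple of $s/d^2$, so
$$nR^2=C\kappa^2d^2/s\le\kappa\le1.$$
Since $\nu$ has mean zero, Lemma 5(a) gives $\|\Pi-1\|\le CnR^2$. It also gives $\|\Pi_\theta-\Pi\|\le C(nR^2)^q$. This proves (6). Each unreliable source is realized by independently drawing its parameter from $\nu_\theta$. These parameters are $(2f+1)$-sparse with norm at most one, so the environment lies in $\mathfrak E_{\rm log}$.

**Third term.** Use $\mathcal P=\{0,\rho\mathbf e_1\}$, where $\mathbf e_1$ is the first coordinate vector. If $m\le2f$, give $f$ sources the parameter $0$ and the rest $\rho\mathbf e_1$. This configuration is admissible for both targets, so Lemma 4 applies. This is the familiar obstruction for fixed sources (see Chakraborty & Maity, 2026).

Now let $m>2f$. For a small constant $\eta>0$, we construct probability measures $G_0,G_1$ on $[-1,1]^m$ with three properties:

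- under $G_e$, $e\in\{0,1\}$, at most $f$ coordinates differ from $e\eta$;
- their moments agree up to total degree $2f$;
- $G_0$ puts mass at least $1/4$ at the origin.

*Step 1: a two-point identity.* For each integer $g\ge0$, there are constants $c^e_{g,i}$ with $c^0_{g,0}=c^1_{g,0}=1$ such that every polynomial $P$ of degree at most $2g$ satisfies
$$\sum_{i=0}^gc^0_{g,i}\frac{P^{(i)}(0)}{i!}=\sum_{i=0}^gc^1_{g,i}\frac{P^{(i)}(1)}{i!}.\tag{7}$$
This is the classical Hermite–Obreshkov formula. To obtain it, integrate $\int_0^1P^{(2g+1)}(z)z^g(1-z)^g\,dz=0$ by parts $2g+1$ times. Boundary terms with derivatives of $P$ above order $g$ vanish, and $P(1)-P(0)$ has coefficient $\pm(2g)!$.

*Step 2: signed measures with equal moments.* Let $\nu$ now be uniform on $[-1,1]$. Put $\Delta=\delta_\eta-\delta_0$ and $\Lambda=w(\nu-\delta_0)$. The measure $\Lambda$ integrates both $1$ and $z$ to zero. Define
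$$\widetilde G_e=\sum_{\substack{A\cap J=\emptyset\\|A|+|J|\le f}}c^e_{f-|J|,\,|A|}\ \Delta^A\Lambda^J\delta_{e\eta}^{(A\cup J)^c}.\tag{8}$$
Fix a monomial $\phi$ of degree at most $2f$ and a set $J$ with $|J|\le f$. Consider
$$P_J(z)=\int\phi\ d\big[\Lambda^J(\delta_0+z\Delta)^{J^c}\big].$$
This polynomial vanishes unless each variable in $J$ has exponent at least two in $\phi$. In that case, at most $2(f-|J|)$ other variables occur in $\phi$, so $\deg P_J\le2(f-|J|)$.

Since $\delta_0+z\Delta=\delta_{e\eta}+(z-e)\Delta$, the contribution of $J$ to $\int\phi\,d\widetilde G_e$ is $\sum_ic^e_{f-|J|,i}P_J^{(i)}(e)/i!$. By (7), it is the same for $e=0$ and $e=1$. Hence the moments agree up to degree $2f$. Both measures have mass one, because $\Delta$ and $\Lambda$ have mass zero.

*Step 3: positivity.* The moment matrix of $\nu$ is invertible. So there is a polynomial $\psi$ of degree at most $2f$ such that $\Delta'=\psi\nu$ has the same moments as $\Delta$ in degrees $0,\dots,2f$. Those moments are at most $\eta$, so $\sup_{[-1,1]}|\psi|\le C\eta$.

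Obtain $G_e$ from (8) by replacing $\Delta$ with $\Delta'$ and $\Lambda$ with $w(\nu-\delta_{e\eta}+e\Delta')$. Neither replacement changes a moment of degree at most $2f$. After expansion, the terms containing no $\Delta'$ form the right side of (4), with $Q=\nu$ and $P=\delta_{e\eta}$. Every other term contains a factor $\psi$ and involves $\nu$ in at most $f$ positions. Therefore
$$G_e=\sum_{|B|\le f}\{\beta(B)+\psi_{e,B}\}\,\nu^B\delta_{e\eta}^{B^c},$$
where each $\psi_{e,B}$ is a function with $\sup|\psi_{e,B}|\le C\eta$. Choose $\eta$ so that $C\eta\le w^f/4$. All three properties follow.

*Step 4: testing.* In each round, draw $z\sim G_e$ and give source $j$ the parameter $(\rho/\eta)z_j\mathbf e_1$. For $\kappa\le\eta$, this is admissible for the target $e\rho\mathbf e_1$. Lemma 5(a) gives $\|M_{\rho\mathbf e_1}-M_0\|\le C\kappa^{2f+1}$, and $M_0\ge1/4$. Thus
$$\mathrm{KL}(M_{\rho\mathbf e_1}\|M_0)\le C(n\rho^2)^{2f+1}.$$
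Since $\rho^2$ is a small multiple of $\min\{1/N,\omega_t\}$, Lemma 4 completes the proof. □

### A.4 Coverage and Size of the Confidence Sets

**Lemma 2** (Coverage)**.** *For a sufficiently large $C_1$, not depending on $\lambda$, the true parameter lies outside $V(I,\mathcal V,y)$ with probability at most $C|\mathcal V|e^{-y}$.*

*Proof.* Fix $u$. Bound each summand of (1) by taking $A$ to consist of reliable sources. By Lemma 1(iii), the exponential of $c_2$ times that summand has mean at most $2m$. Chernoff's bound gives $\Gamma_u(\theta)\le\{\log(2m)+x\}/c_2$, except with probability $e^{-y}$.

Each product in (2) contains a mean-zero factor independent of the others. The products are independent across rounds and have modulus at most $2^m$. Hoeffding's inequality for the real and imaginary parts gives $|F_{u,A}(\theta)|\le2^{m+1}\sqrt x$, except with probability $4e^{-y}$. Take a union bound over $u$ and $A$. □

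Say that $u$ *separates* $\theta,\theta'$ if $|u^\top\{\mu(\theta)-\mu(\theta')\}|\ge c_1\|\theta-\theta'\|$. Fix
$$C_2=\sqrt{2(m+1)C_1}/c_1,\qquad\lambda=\min\{1,\sqrt{c_1/2},\,1/(6C_2)\}.$$

**Lemma 3** (Size)**.** *The following hold for every realization of the data, with $x=y/|I|$.*

*(a) $V(I,\mathcal U,y)$ is covered by at most $q^2$ balls with centers in $\Theta$ and squared radius $C(x+x^{1/q})/n$.*

*(b) If $m>2f$ and some $u\in\mathcal V$ separates $\theta,\theta'\in V(I,\mathcal V,y)$, then $\|\theta-\theta'\|^2\le C(x+x^{1/(2f+1)})/n$.*

*Proof. Step 1: coarse location.* Take $q+1$ points of $V(I,\mathcal U,y)$ with minimum mutual distance $\varrho$, and a direction $u\in\mathcal U$ separating all pairs. In each round, each point has a minimizing set of $m-f$ sources in (1). Since $(q+1)(m-f)>m$, two of these sets share a source. By the triangle inequality at that source, $nc_1^2\varrho^2$ is at most twice the sum of the $q+1$ summands for that round. Averaging over rounds gives
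$$\varrho\le C_2\sqrt{(1+x)/n}.\tag{9}$$
A maximal subset with all distances exceeding this bound thus has at most $q$ points. The balls of this radius around them cover the confidence set. In (b), two sets of $m-f$ sources always intersect, so (9) holds with $\varrho=\|\theta-\theta'\|$.

This proves both parts when $x\ge1$. When $x<1$, it remains to treat points at mutual distance at most $3C_2/\sqrt n$.

*Step 2: local separation.* We claim that if $u$ separates two such points, then
$$|\alpha_u(\theta)-\alpha_u(\theta')|\ge(c_1\lambda/8)\sqrt n\,\|\theta-\theta'\|.\tag{10}$$
Put $z=\lambda/\sqrt n$. Since $g_\theta$ is odd, $\alpha_u(\theta)=\varphi_\theta^n$ with
$$\varphi_\theta=\mathbb E_U\cos(zu^\top W)+\mathrm i\,\mathbb E_U[g_\theta\sin(zu^\top W)].$$
Hence $1\ge|\varphi_\theta|\ge|\varphi_\theta|^n\ge(1-z^2/2)^n\ge1/2$. Using Lemma 1(i), $|\sin v-v|\le|v|^3/6$, $\mathbb E_U(u^\top W)^6\le15$ and $z^2\le c_1/2$, we obtain
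$$\tfrac12c_1z\|\theta-\theta'\|\le|\varphi_\theta-\varphi_{\theta'}|\le\tfrac12z\|\theta-\theta'\|.$$
Thus $\zeta=\varphi_\theta/\varphi_{\theta'}-1$ satisfies $n|\zeta|\le3C_2\lambda\le1/2$. The binomial expansion gives $|(1+\zeta)^n-1|\ge n|\zeta|/2$. Therefore $|\varphi_\theta^n-\varphi_{\theta'}^n|\ge n|\varphi_\theta-\varphi_{\theta'}|/4$, which proves (10).

*Step 3: part (a).* Take $q+1$ points of the confidence set in one coarse ball, and $u\in\mathcal U$ separating all pairs. For $A=\{1,\dots,q\}$, factor
$$F_{u,A}(\theta)=\pm\prod_{l=1}^q\{\alpha_u(\theta)-z_l\},$$
where the complex roots $z_l$ do not depend on $\theta$. Each of the $q+1$ values of $\alpha_u$ lies within $(C_1\sqrt x)^{1/q}$ of a root, so two lie this close to the same root. By (10), their parameters have squared distance at most $Cx^{1/q}/n$. A maximal separated subset now covers the part of the confidence set in each coarse ball with at most $q$ balls of this squared radius.

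*Step 4: part (b).* In a given round, put $a_j=h_u(Z_{j,r})-\alpha_u(\theta)$ and $a_j'=h_u(Z_{j,r})-\alpha_u(\theta')$. Their difference $v=\alpha_u(\theta')-\alpha_u(\theta)$ depends on neither $j$ nor $r$, and $|v|\le2$. With $A_0=\{1,\dots,2f+1\}$,
$$v^{2f+1}=\sum_{A\subseteq A_0}\ \prod_{j\in A}a_j\prod_{j\in A_0\setminus A}(-a_j').$$
In terms with $|A|\ge q$, substitute $a_j'=a_j-v$. In the other terms $|A_0\setminus A|\ge q$, and we substitute $a_j=a_j'+v$. Every resulting term is a product of at least $q$ distinct factors of one type, times a signed power of $v$. Averaging over rounds and applying (3) gives $|v|^{2f+1}\le C\sqrt x$. Now use (10). □

### A.5 Proof of Theorem 2

It suffices to attain each of $1$, $D/N$, $\varepsilon_t+1/(N+1)$ and $\varepsilon_t+\omega_t$ up to a constant, since the learner knows which is smallest. The constant predictor $1/2$ has excess loss at most $1/8$.

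*Target data alone.* For $N\ge1$, let $\overline W$ be the target sample mean. Let $\widehat\theta$ minimize $\max_{u\in\mathcal U}|u^\top\{\overline W-\mu(\cdot)\}|$ over $\Theta$. Lemma 1(iii)–(iv) gives
$$\mathbb E\|\widehat\theta-\theta\|^2\le C\,\mathbb E\max_{u\in\mathcal U}|u^\top\{\overline W-\mu(\theta)\}|^2\le\frac{C\log(2|\mathcal U|)}N\le\frac{CD}N.$$
Use the predictor $p_{\widehat\theta}$. Applied to the target data together with all reliable records, this also proves the oracle bound in Section 4.1.

*Algorithm 1.* Let $k^*$ be the first level with $\theta\in V_{k^*}$. Lemma 2 gives $\Pr(k^*>k)\le Ce^{-k}$, so $\mathbb Ek^*\le C$. By Lemma 3(a), some $\theta'\in L_{k^*}$ satisfies
$$\|\theta'-\theta\|^2\le Ck^*\varepsilon_t,\qquad\pi(\theta')\ge2^{-k^*}/q^2.$$
Condition on the source data. On $N+1$ target records, the Bayes mixture likelihood is at least $\pi(\theta')$ times the likelihood under $\theta'$. Taking logarithms and expectations gives
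$$\sum_{i=0}^N\mathbb E\,\mathcal E_\theta(p^{(i)})\le(N+1)\mathcal E_\theta(p_{\theta'})+\log\frac1{\pi(\theta')}.$$
By convexity and Lemma 1(ii), the output has conditional risk at most $Ck^*\{\varepsilon_t+1/(N+1)\}$. Average over the source data.

*Source data alone, when $m>2f$.* We construct sets $V_k'$ satisfying
$$\Pr(\theta\notin V_k')\le Ce^{-k},\qquad\operatorname{diam}(V_k')^2\le Ck(\varepsilon_t+\omega_t).\tag{11}$$
For $t=1$, take $V_k'=V_k$ and use Lemmas 1(iv), 2 and 3(b).

For $t\ge2$, split the rounds into $I_1$ and $I_2$, each of size at least $t/3$. Form $V_k$ and $L_k$ from $I_1$, with covering radius $\varrho_k\le C\sqrt{k\varepsilon_t}$. For each pair in $L_k$, choose a direction as in Lemma 1(iv). Let $\mathcal V_k$ collect these at most $q^4$ directions, and set
$$V_k'=V_k\cap V(I_2,\mathcal V_k,k).$$
Coverage follows from Lemma 2, applied to the second set conditionally on the rounds in $I_1$.

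For the diameter, take $\theta_1,\theta_2\in V_k'$ at distance greater than $(4+1/c_1)\varrho_k$. Their nearest centers are distinct. The direction $u$ chosen for those centers satisfies
$$|u^\top\{\mu(\theta_1)-\mu(\theta_2)\}|\ge2c_1(\|\theta_1-\theta_2\|-2\varrho_k)-\varrho_k\ge c_1\|\theta_1-\theta_2\|.$$
Lemma 3(b), with $x\le3k/t$, now gives $\|\theta_1-\theta_2\|^2\le Ck\omega_t$. This proves (11).

Following Lepski (1991), take the smallest $k$ for which $\bigcap_{l\ge k}V_l'$ is nonempty, and choose $\widehat\theta$ in that intersection. Such a $k$ exists because the statistics are bounded, so $V_l'=\Theta$ for large $l$. Let $k^*$ be the smallest level whose intersection contains $\theta$. Then $\mathbb Ek^*\le C$, and both $\theta$ and $\widehat\theta$ lie in $V'_{k^*}$. By (11) and Lemma 1(ii), the risk of $p_{\widehat\theta}$ is at most $C(\varepsilon_t+\omega_t)$. □

### A.6 Proof of Corollary 1

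The average $T^{-1}\sum_tp_t$ uses at most $T$ rounds of snapshots and $bT$ target records. Convexity and Theorem 1 give
$$\mathcal R_T\ge cT\,r(T,bT)\ge c\min\{T,D/b,H\}=cH,$$
because the assumptions imply $H\le D/b\le T$. Theorem 1(b) gives the claim for $\mathfrak E_{\rm log}$.

For the upper bound, run Algorithm 1 in every round. The first round costs at most $1/2$ by Lemma 1(ii) and convexity. The terms $1/(N+1)$ in later rounds sum to at most $(1+\log T)/b$. Splitting the remaining sum at $t=D$ gives
$$\sum_{t\le T}\varepsilon_t\le\frac{D\log(eD)}n+CH\le C'H,$$
since $\log(eD)\le(T/D)^{1/2}\le(T/D)^{f/q}$.

Finally, combine this learner with AMTL by exponential weights on batch-mean log loss, with equal initial weights and no transitions. By Theorem 1 of Anonymous (2027), the combination's cumulative loss exceeds that of either component by at most $\log2$ on every sequence. □

### A.7 Proof of Proposition 1

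Make all sources reliable. Draw $\theta$ uniformly from $\mathcal P_\rho$, where $\rho^2$ is a small constant times $\min\{1,D/(n+bT)\}$. By Lemma 1(i), the functions $g_\theta$ have mutual distances between $4c_3\rho$ and $\rho$, where $c_3=c_0/16$.

Fix a round. Let $\mathcal A$ be the affine hull of the functions $2p-1$ as $p$ ranges over the $m+1$ base predictors. Let $L$ be the set of $\theta'\in\mathcal P_\rho$ for which $g_{\theta'}$ is within $c_3\rho$ of $\mathcal A$. The projections of these functions onto $\mathcal A$ have mutual distances between $2c_3\rho$ and $\rho$. Since $\dim\mathcal A\le m$, the volume bound gives $|L|\le C_4$.

The list $L$ depends on at most $mn+bT$ records. Fano's inequality for lists gives
$$\Pr(\theta\in L)\le\frac{(mn+bT)\rho^2/8+\log2}{\log(|\mathcal P_\rho|/C_4)}\le\frac12$$
when $D$ is sufficiently large. If $\theta\notin L$, every convex combination of the base predictors has excess loss at least $c_3^2\rho^2/2$, by Lemma 1(ii). Sum over rounds and choose a $\theta$ whose total expected loss is at least the prior average. □
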